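\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Endogenous Product Design under Linear Demand:\\ A Sum-of-Squares Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\small
\begin{center}\textbf{Abstract}\end{center}

This paper gives a short proof of the main result of Rodrigues (2026). Under characteristics-based linear demand and a common quadratic design cost, a monopolist does not differentiate its goods horizontally, and is indifferent to their number and vertical spread. A single sum-of-squares identity yields every optimal design. It also shows that the original rule for the attribute mix holds only in a special case, and supplies the correct one. The original comparative statics are proved for total intensity under proportional parameter changes; attribute by attribute, they can fail. For single-product firms, I prove that there is at most one symmetric pure-strategy equilibrium with non-negative sales, and show that there may be none.

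\textbf{JEL}: D21, D42, D43, L15.

\textbf{Keywords}: linear demand, product design, product differentiation, monopoly, oligopoly, sum of squares.

\normalsize
\newpage

\section{Introduction}

Suppose a firm owns every good in a product category and chooses how much of each attribute to build into each of them. Attributes are costly. They raise willingness to pay, but goods that share them cannibalise each other's sales. Should the firm give its goods different attribute mixes?

Rodrigues (2026) answers no, in a model with linear demand and a quadratic design cost common to all goods. Proposition 4 of that paper, its leading result, makes four claims. The monopolist does not differentiate horizontally. It is indifferent to the number of goods and to their vertical differentiation. It loads attributes in proportion to cost-weighted attribute utility. Finally, attribute intensity rises with utility and falls with price sensitivity, cost, and salience.

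The original argument has several stages. It inverts the Hessian of utility, rotates attribute vectors in pairs, and differentiates profit in the angle of rotation. As this does not settle alignment, it appeals to first-order conditions from a later section on heterogeneous costs. It then optimises orientation and intensity in turn.

In this paper, I replace all of these stages with one identity. Once the monopolist is viewed as choosing quantities together with designs, its profit is a constant minus a sum of squares. Setting the squares to zero gives existence, alignment, indifference, orientation, and intensity at once (Proposition 1). The proof takes no derivative and never inverts the Hessian. It holds for any number of goods and attributes and for every positive definite cost matrix.

Two of the four claims cannot be proved exactly as first stated. The attribute mix is not in general $C^{-1}b$, for $C$ the cost matrix and $b$ the attribute utilities. It is $(C+\mu\Gamma)^{-1}b$, for $\Gamma$ the salience matrix and $\mu$ a scalar, and I determine exactly when the two directions agree. The comparative statics all hold for total intensity, when it is positive and parameters change proportionally. For a single attribute, the own-cost effect always holds weakly, and the own-utility and own-salience effects hold when $C$ is diagonal (Proposition 2). Counterexamples show that, for general $C$, a single attribute may move the wrong way with utility, salience, or price sensitivity.

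The same family of attribute mixes describes single-product oligopoly, the subject of Proposition 6 in Rodrigues (2026). I show that there is at most one symmetric pure-strategy equilibrium with non-negative sales (Proposition 3). An example shows that there may be none. The monopoly results do not depend on this part.

Section 2 discusses earlier work and Section 3 states the model. Section 4 contains the main proof, and Section 5 turns to oligopoly. Section 6 collects the counterexamples. Section 7 concludes.

\section{Literature Review}

The model belongs to the characteristics tradition of Lancaster (1966), in the linear-demand form developed by Pellegrino (2025). Miyashita (2026) endogenises design in the latter framework, with characteristics vectors of unit length. That paper treats the monopolist as choosing designs and quantities jointly, and notes that design affects revenue only through the aggregate bundle of characteristics consumed. I borrow both observations. Rodrigues (2026) frees the length of the vectors and adds design costs and salience. The model below and its economic conclusions, except where corrected, are due to that paper.

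The closest mathematics is found in machine learning. After a linear change of variables, the monopolist's problem is that of training a two-layer linear network with weight decay, with goods in the role of hidden units. Neyshabur, Tomioka, and Srebro (2014) use the inequality of arithmetic and geometric means to turn weight decay into a norm penalty. Ziyin, Li, and Meng (2022, Theorem 1) find the global minima of the linear network when its hidden units are noisy. Their solution has the same ridge form, threshold, and type of scalar equation as mine, so I do not claim these as new mathematics. Their proof combines existence of a minimum, a balancing lemma, an averaging lemma, and the solution of a reduced problem. The identity below handles the noiseless case without any of these steps.

Lastly, fixing a multiplier through a scalar equation and then certifying global optimality by completing a square is a familiar device from the trust-region problem (Mor\'e and Sorensen, 1983). No result from any of these papers is used in the proofs.

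\section{Theoretical Framework}

\subsection{Setup}

There are $N\geq1$ goods and $K\geq1$ attributes. Good $n$ has attribute vector $s_n\in\mathbb{R}^K$, and the \textit{design} $S$ is the $N\times K$ matrix with rows $s_n'$. The parameters are the attribute utilities $b>0$, the salience matrix $\Gamma=\mathrm{diag}(\gamma_1,\ldots,\gamma_K)$ with all $\gamma_k>0$, a symmetric positive definite cost matrix $C$, and price sensitivity $a>0$, written $-\phi$ in Rodrigues (2026). Let $\nm{w}_C^2=w'Cw$ and $\nm{w}_\Gamma^2=w'\Gamma w$.

Designing good $n$ costs $\frac12\nm{s_n}_C^2$. Prices $p$ and quantities $q$ are related by
\begin{equation}\label{demand}
ap=\delta-Mq,\qquad \delta=Sb,\qquad M=I+S\Gamma S'.
\end{equation}
As in the original derivation, the mean-zero shock to $\delta$ is omitted; Section 4.3 returns to it.

Since $M$ is positive definite, choosing prices is equivalent to choosing quantities. Let $z=S'q=\sum_nq_ns_n$ be the bundle of attributes consumed. By (\ref{demand}), monopoly profit $\Pi$ satisfies
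\begin{equation}\label{profit}
a\Pi(S,q)=b'z-\nm{z}_\Gamma^2-\nm{q}^2-\frac a2\sum_{n=1}^N\nm{s_n}_C^2 .
\end{equation}
Maximising over $q$ alone gives $\frac1{4a}\delta'M^{-1}\delta-\frac12\sum_n\nm{s_n}_C^2$, the objective in Rodrigues (2026). A design is therefore optimal exactly when it is part of a pair $(S,q)$ that maximises (\ref{profit}).

There is no \textit{horizontal differentiation} if all $s_n$ are non-negative multiples of one vector. Differences between those multiples are \textit{vertical differentiation}. The \textit{intensity of attribute} $k$ is the length of column $k$ of $S$. \textit{Total intensity} is $T=(\sum_n\nm{s_n}_C^2)^{1/2}$, which in the original model is the Frobenius norm of the underlying matrix of product characteristics.

\subsection{Cost-Weighted Attribute Utility}

For $\mu\geq0$, define
\begin{equation}
u(\mu)=(C+\mu\Gamma)^{-1}b,\qquad \psi(\mu)=\nm{u(\mu)}_C^2 .
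\end{equation}
Let $g_j>0$ be the eigenvalues of $C^{-1/2}\Gamma C^{-1/2}$, and $\beta_j$ the coordinates of $C^{-1/2}b$ in a corresponding orthonormal eigenbasis. Then
\begin{equation}\label{spectral}
\psi(\mu)=\sum_j\frac{\beta_j^2}{(1+\mu g_j)^2},\qquad b'u(\mu)=\sum_j\frac{\beta_j^2}{1+\mu g_j}.
\end{equation}
Both functions fall continuously and strictly from $b'C^{-1}b$ towards $0$. Let $\mu^*$ be the least $\mu\geq0$ with $\psi(\mu)\leq2a$. Thus $\mu^*>0$ exactly when $b'C^{-1}b>2a$, and in that case $\psi(\mu^*)=2a$.

\section{Optimal Product Design under Monopoly Pricing}

\subsection{Attribute Non-Exclusivity}

Let any good carry any attribute. The main result is the following.

\textit{\textbf{Proposition 1}: The monopolist's optimal designs are exactly those of the form}
\begin{equation}\label{optimum}
s_n=y_nr\quad(n=1,\ldots,N),\qquad r=\sqrt{\frac{\mu^*}{2a}}\,(C+\mu^*\Gamma)^{-1}b,
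\end{equation}
\textit{for $y\in\mathbb{R}^N$ an arbitrary unit vector. The quantities sold are $q=\sqrt{a\mu^*/2}\;y$. The vector $r$ is non-zero if and only if $b'C^{-1}b>2a$. In that case, it is parallel to $C^{-1}b$ if and only if $\Gamma C^{-1}b$ is parallel to $b$.}

\textit{Proof}: Write $\mu=\mu^*$ and $u=u(\mu^*)\neq0$. For every $S$ and $q$,
\begin{equation}\label{sos}
\boxed{\;a\Pi=\frac{\mu^2}{4}\nm{u}_\Gamma^2-\Big\lVert z-\frac\mu2u\Big\rVert_\Gamma^2-\frac a2\sum_{n=1}^N\Big\lVert s_n-\frac{q_n}{a}u\Big\rVert_C^2-\Big(1-\frac{\psi(\mu)}{2a}\Big)\nm{q}^2\;}
\end{equation}
To check this, expand the squares. The cross terms add up to $(\mu\Gamma u+Cu)'z=b'z$. The terms in $\nm{u}_\Gamma^2$ cancel, as do those in $\psi(\mu)\nm{q}^2$. What is left is (\ref{profit}).

The three subtracted terms are non-negative. The second vanishes exactly when $s_n=q_nu/a$ for all $n$. Given this, $z=\nm{q}^2u/a$, so the first vanishes exactly when $\nm{q}^2=a\mu/2$. The third then vanishes too, because either $\mu=0$ or $\psi(\mu)=2a$. These pairs $(S,q)$ are therefore precisely the maximisers, and writing $q=\sqrt{a\mu/2}\;y$ gives (\ref{optimum}).

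Finally, $r\neq0$ exactly when $\mu>0$. Multiplying by $C+\mu\Gamma$ shows that $u$ is parallel to $C^{-1}b$ exactly when $b$ is parallel to $b+\mu\Gamma C^{-1}b$.\qedwhite

If $r=0$, the firm designs and sells nothing. Otherwise, sales are non-negative exactly when $y\geq0$, so there is no horizontal differentiation. Every such unit vector gives the same profit. The monopolist is thus indifferent to the number of goods sold, which is the number of positive $y_n$, and to their vertical differentiation, which is given by the ratios between them.

Whatever $y$ is chosen, attribute $k$ has intensity $|r_k|$, and $T^2=\nm{r}_C^2=\mu^*$. The comparative statics follow.

\textit{\textbf{Proposition 2}: Consider parameters for which the optimal design is non-zero.}
\begin{enumerate}
\item[(i)] \textit{Total intensity strictly rises when $b$ is scaled up. It strictly falls when $a$ rises, or when $C$ or $\Gamma$ is scaled up, the norm in which it is measured being held fixed. If $\Gamma C^{-1}b$ is parallel to $b$, the intensity of every attribute moves in proportion to it.}
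\item[(ii)] \textit{The intensity of attribute $k$ is weakly decreasing in its own cost coefficient $C_{kk}$.}
\item[(iii)] \textit{If $C$ is diagonal, the intensity of attribute $k$ is strictly increasing in $b_k$ and strictly decreasing in $\gamma_k$.}
\end{enumerate}

\textit{Proof}: (i) Replace $(b,C,\Gamma)$ with $(\lambda b,cC,g\Gamma)$, for $\lambda,c,g>0$. The function $\psi$ becomes $(\lambda^2/c)\,\psi(g\mu/c)$, and the new $\mu^*$ equals $r'(cC)r=cT^2$. Hence
\begin{equation}
\psi(gT^2)=\frac{2ac}{\lambda^2}.
\end{equation}
All four effects follow because $\psi$ is strictly decreasing. If $\Gamma C^{-1}b$ is parallel to $b$, it stays so under scaling, and $r$ keeps the direction $C^{-1}b$.

(ii) The coefficient $C_{kk}$ enters profit only through $-\frac12C_{kk}\sum_ns_{nk}^2$. Let $r$ and $\tilde r$ be optimal at $C_{kk}$ and $\tilde C_{kk}$. Adding the two optimality inequalities gives $(\tilde C_{kk}-C_{kk})(\tilde r_k^2-r_k^2)\leq0$.

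(iii) Here $u_j=b_j/(C_{jj}+\mu^*\gamma_j)>0$. Raising $b_k$ or lowering $\gamma_k$ raises $\psi(\mu)$ at every $\mu>0$, and so raises $\mu^*$. Each $u_j$ with $j\neq k$ then falls. As $\sum_jC_{jj}u_j^2=2a$, the entry $u_k$ cannot fall, so $r_k=\sqrt{\mu^*/(2a)}\,u_k$ rises.\qedwhite

\subsection{One-Attribute Case and Attribute Exclusivity}

These settings need no separate argument. For $K=1$, Proposition 1 gives
\begin{equation}
r^2=\frac1{\gamma_1}\max\Big\{\frac{b}{\sqrt{2aC}}-1,\,0\Big\}.
\end{equation}
If instead each attribute is reserved for one good, $M$ is diagonal and the market splits into independent one-good problems, whoever owns the goods. Propositions 1 and 2 apply to each, with $N=1$ and with $b$, $C$, and $\Gamma$ restricted to that good's attributes. This covers Propositions 2, 3, and 5 of Rodrigues (2026), subject to the same corrections.

\subsection{Discussion}

The second square in (\ref{sos}) explains alignment. All goods feed the same bundle $z$, so an extra unit of an attribute is worth the same per unit sold whichever good carries it. With a common cost matrix, every good is then given the same mix, scaled by its own sales. The term $\mu^*\Gamma$ appears because salient attributes satiate the consumer faster, which the firm treats as an additional cost.

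Why does the original rule omit this term? It is obtained by bounding profit with the Cauchy--Schwarz inequality and choosing the orientation that attains the bound. The bound itself varies with the orientation, so attaining it need not maximise profit. The rule is right when $\Gamma C^{-1}b=\kappa b$ for a scalar $\kappa$. Then $u(\mu)=C^{-1}b/(1+\kappa\mu)$, and a non-zero optimum has $\nm{r}_\Gamma^2=\kappa\mu^*=\sqrt{b'C^{-1}b/(2a)}-1$, which is the original intensity formula.

Consider lastly a shock to $\delta$ with mean zero and identity covariance. If prices are set before it is realised, it drops out of expected profit. If they are set afterwards, expected profit gains the term $\mathrm{tr}(M^{-1})/(4a)$. Rodrigues (2026) discards this term as a constant, although it varies with $S$. Keeping it changes the formula for $r$, but optimal designs still have the form $S=yr'$ with $y$ an arbitrary unit vector.

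To see this, take any $S$, the $q$ that maximises (\ref{profit}) given $S$, and a unit vector $y$ with $q=\nm{q}y$. The projected design $\tilde S=yy'S$ delivers the same $z$, at strictly lower cost unless $\tilde S=S$. The eigenvalues of $M$ are at least $1$ and the largest is at least $y'My$, so $\mathrm{tr}(M^{-1})\leq N-1+1/(y'My)=\mathrm{tr}(\tilde M^{-1})$. An optimum therefore has $S=\tilde S$. Expected profit is unchanged when $S$ is multiplied on the left by an orthogonal matrix, so $y$ is arbitrary.

\section{Optimal Product Design under Single-Product Firm Pricing}

\subsection{Attribute Non-Exclusivity}

Now let $N\geq2$ firms each design one good and then compete in prices. As in Rodrigues (2026), prices solve the first-order conditions of the linear system. These read $ap_n=\omega_nq_n$, for $\omega_n=1/(M^{-1})_{nn}$. Quantities and profits are thus given by
\begin{equation}\label{bertrand}
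\big(M+\mathrm{diag}(\omega_1,\ldots,\omega_N)\big)q=\delta,\qquad a\pi_n=\omega_nq_n^2-\frac a2\nm{s_n}_C^2 .
\end{equation}
Call $r$ \textit{stationary} if the gradient of $\pi_1$ in $s_1$ vanishes at $s_1=\cdots=s_N=r$. Any symmetric pure-strategy equilibrium design is stationary.

For $\tau\geq0$, let
\begin{equation}
x=(N-1)\tau,\qquad \sigma=\frac{\tau}{1+x},\qquad \theta=\frac{\sigma}{2+\sigma}\cdot\frac{x}{2+x},
\end{equation}
\begin{equation}
A(\tau)=\frac{(1+\sigma)(2+x)}{1-\theta},\qquad H(\tau)=2-\frac{2\theta(\theta+2\sigma)}{(1-\theta)^2}.
\end{equation}
Each of $x$, $\sigma$, and $\theta<1$ rises strictly with $\tau$. Hence $A$ rises strictly from $2$ to infinity, and $H$ falls strictly from $2$. The following computation is carried out in the Appendix.

\textit{\textbf{Lemma 1}: Let every firm choose $r\neq0$, and put $\tau=\nm{r}_\Gamma^2$ and $\rho=b'r/A(\tau)$. Then $\omega_n=1+\sigma$, each firm sells $\rho/(1-\theta)$, and}
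\begin{equation}\label{gradient}
a\nabla_{s_1}\pi_1=\rho b-\rho^2\,\frac{A(\tau)-H(\tau)}{\tau}\,\Gamma r-aCr .
\end{equation}

\textit{\textbf{Proposition 3}: A non-zero stationary design exists if and only if $b'C^{-1}b>2a$. It is then unique up to sign and parallel to $(C+\mu_N\Gamma)^{-1}b$, where $\mu_N>\mu^*$ and $\mu_N\to\mu^*$ as $N\to\infty$. For all parameters, there is at most one symmetric pure-strategy equilibrium with non-negative sales.}

\textit{Proof}: Let $r\neq0$ be stationary. Then $\rho\neq0$, as otherwise $Cr=0$. Setting $\mu=\rho^2(A-H)/(a\tau)>0$ in (\ref{gradient}) gives $r=\rho u/a$, for $u=u(\mu)$. Substituting this into the definitions of $\rho$ and $\tau$ gives $b'u=aA$ and $\mu\nm{u}_\Gamma^2=a(A-H)$. Since $b'u=\psi(\mu)+\mu\nm{u}_\Gamma^2$, these are equivalent to
\begin{equation}\label{system}
b'u(\mu)=aA(\tau),\qquad \psi(\mu)=aH(\tau).
\end{equation}
Conversely, if $\mu,\tau>0$ solve (\ref{system}), then $r=\pm\sqrt\tau\,u/\nm{u}_\Gamma$ has $\rho=\pm a\sqrt\tau/\nm{u}_\Gamma$ and makes (\ref{gradient}) vanish.

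If $b'C^{-1}b\leq2a$, the first equation in (\ref{system}) has no positive solution. Otherwise, let $b'u(\bar\mu)=2a$. By (\ref{spectral}), the first equation is solvable exactly for $\mu\in[0,\bar\mu]$, where it defines a continuous, strictly decreasing function $\tau(\mu)$ with $\tau(\bar\mu)=0$. Hence $\psi(\mu)-aH(\tau(\mu))$ is continuous and strictly decreasing. It is positive at $0$, since $\psi(0)>2a$. It is negative at $\bar\mu$, since $\psi(\bar\mu)<b'u(\bar\mu)=2a$. It therefore has exactly one zero, $\mu_N$.

As $\psi(\mu_N)=aH<2a$, we have $\mu_N>\mu^*$. As $\theta\leq\sigma<1/(N-1)$, we have $H\to2$ uniformly in $\tau$ when $N\to\infty$, so $\mu_N\to\mu^*$.

Only the sign with $b'r>0$ gives non-negative sales. It remains to consider $r=0$. A firm whose rivals all choose $0$ is a one-good monopolist. By Proposition 1, $r=0$ is an equilibrium exactly when $b'C^{-1}b\leq2a$, and in that case there is no other candidate.\qedwhite

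\subsection{Discussion}

For diagonal $C$, a higher $\mu$ raises $u_k/u_j$ exactly when $\gamma_k/C_{kk}<\gamma_j/C_{jj}$. Relative to monopoly, the stationary design thus favours attributes with low salience per unit of cost, in the spirit of Rodrigues (2026). Contrary to the claim made there, this tilt does not keep growing with the number of firms: it vanishes in the limit.

That paper also notes that its argument establishes stationarity and not global optimality. Example 3 below shows that this gap cannot be closed without further assumptions.

\section{Numerical Examples}

\textit{Example 1: orientation, utility, and price sensitivity.} Consider a monopolist with
\[
a=\tfrac12,\qquad b=\begin{pmatrix}2\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad \Gamma=\mathrm{diag}(1,2).
\]
Then $u(1)=(1,0)'$ and $\psi(1)=1=2a$. Hence $\mu^*=1$, $r=(1,0)'$, and profit is $1/2$. The original rule prescribes the direction $C^{-1}b=(3,-1)'$. At $r=t(3,-1)'$, profit is $\frac12[25t^2/(1+11t^2)-5t^2]$, whose maximum is $(5-\sqrt5)^2/22<0.35$.

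With these $C$ and $\Gamma$, a non-zero optimum with $r_2=0$ requires $u_1=b_2$ and $u_1^2=2a$, so $b_2^2=2a$. A small rise in $a$, or a small fall in $b_2$, therefore \textit{raises} the intensity of attribute 2.

\textit{Example 2: salience.} Consider a monopolist with
\[
a=\tfrac12,\qquad b=\begin{pmatrix}70\\36\end{pmatrix},\qquad C=\begin{pmatrix}144&-144\\-144&145\end{pmatrix},\qquad \Gamma=\mathrm{diag}(\gamma_1,1).
\]
At $\gamma_1=1.208$, we have $u(75)=(2/3,3/5)'$ and $\psi(75)=1$, so $r_1^2=100/3$. At $\gamma_1=2$, we have $u(35)=(1,1)'$ and $\psi(35)=1$, so $r_1^2=35$. The intensity of attribute 1 has risen with its own salience.

\textit{Example 3: no symmetric equilibrium.} Consider two single-product firms with
\[
a=1,\qquad b=\frac{126}{55}\begin{pmatrix}1\\9\end{pmatrix},\qquad \Gamma=\mathrm{diag}(1,9),\qquad C=\frac{1}{880}\Gamma .
\]
At $r=(1,1)'$, we have $\tau=x=10$, $\sigma=10/11$, and $\theta=25/96$, and each firm sells one unit. The vector (\ref{gradient}) is a multiple of $\Gamma r$, and its inner product with $r$ is $\rho^2H-\nm{r}_C^2=\frac1{88}-\frac1{88}=0$. So $r$ is stationary, and by Proposition 3 it is the only candidate with non-negative sales. Each firm earns $\frac{21}{11}-\frac1{176}<1.91$.

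Let firm 1 deviate to $2r$. Then (\ref{bertrand}) gives
\[
M=\begin{pmatrix}41&20\\20&11\end{pmatrix},\qquad (\omega_1,\omega_2)=\Big(\frac{51}{11},\frac{51}{41}\Big),\qquad (q_1,q_2)=\Big(\frac{1288}{1989},\frac{17794}{21879}\Big).
\]
Both quantities are positive, and firm 1 earns $\frac{51}{11}q_1^2-\frac1{44}>1.92$. The candidate is not an equilibrium.

\section{Discussion and Conclusion}

With a common quadratic design cost, the monopoly problem of Rodrigues (2026) is solved by completing the square. The conclusions on alignment and indifference hold for all parameters. The attribute mix must be weighted by salience as well as cost, and the comparative statics hold in the forms given in Proposition 2.

Under oligopoly, the symmetric candidate is unique but need not be an equilibrium. I have not characterised the parameters for which it is one, nor examined the original paper's extensions to heterogeneous costs and entry.

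\section{References}
\small

Lancaster, K. (1966). A new approach to consumer theory. Journal of Political Economy, 74(2), 132--157.

Miyashita, M. (2026). Characteristics design: A hedonic approach to optimal product differentiation. arXiv:2601.21573.

Mor\'e, J., and Sorensen, D. (1983). Computing a trust region step. SIAM Journal on Scientific and Statistical Computing, 4(3), 553--572.

Neyshabur, B., Tomioka, R., and Srebro, N. (2014). In search of the real inductive bias: On the role of implicit regularization in deep learning. arXiv:1412.6614.

Pellegrino, B. (2025). Product differentiation and oligopoly: A network approach. American Economic Review, 115(4), 1170--1225.

Rodrigues, A. (2026). Endogenous product design: A linear demand approach. arXiv:2602.02833, version dated 8 April 2026.

Ziyin, L., Li, B., and Meng, X. (2022). Exact solutions of a deep linear network. Advances in Neural Information Processing Systems, 35. arXiv:2202.04777.

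\normalsize
\appendix
\section{Appendix}
\small
\subsection{Proofs}

\textit{Lemma 1.} Write $m=N-1$, $D=1+x$, $\omega=1+\sigma$, and $E=\omega(2+x)=(1-\theta)A$. Note that $\tau=\sigma D$ and $E=\tau+D+\omega$. Let firm 1 choose $s$ while its $m$ rivals choose $r$, so that $M_{11}=1+\nm{s}_\Gamma^2$, and put $\chi=s'\Gamma r$.

The rivals' block of $M$ is $I+\tau\mathbf{1}\mathbf{1}'$, with inverse $I-\sigma\mathbf{1}\mathbf{1}'$. Block inversion gives
\[
\omega_1=M_{11}-\frac{m\chi^2}{D},\qquad \frac1{\omega_2}=1-\sigma+\frac{\chi^2}{D^2\omega_1}.
\]
By symmetry all rivals sell the same quantity $q_2$, so (\ref{bertrand}) reduces to
\[
(M_{11}+\omega_1)q_1+m\chi q_2=b's,\qquad \chi q_1+(D+\omega_2)q_2=b'r .
\]
At $s=r$, we obtain $\omega_1=\omega_2=\omega$ and $q_1=q_2=\bar q$, where $\bar q=b'r/E=\rho/(1-\theta)$.

Now differentiate at $s=r$ in a direction $h$, and put $e=r'\Gamma h$. Then $d\chi=e$, $dM_{11}=2e$, $d\omega_1=2e/D$, and $d\omega_2=-2\sigma e/D$. Therefore
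\[
\begin{pmatrix}1+\tau+\omega&x\\ \tau&D+\omega\end{pmatrix}\begin{pmatrix}dq_1\\dq_2\end{pmatrix}=\begin{pmatrix}b'h-\bar qe\,(m+2+2/D)\\-\bar qe\,(1-2\sigma/D)\end{pmatrix}.
\]
The matrix has row sums $E$ and trace $E+2+\sigma$, so its determinant is $\Delta=E(2+\sigma)$. By the definition of $\theta$, we have $(D+\omega)/\Delta=(1-\theta)/(2\omega)$ and $x/\Delta=\theta/(\sigma\omega)$. Cramer's rule then gives
\[
d(\omega_1q_1^2)=2\omega\bar q\,dq_1+\frac{2\bar q^2e}{D}=(1-\theta)\bar q\,b'h-\ell\bar q^2e,\qquad \ell=(1-\theta)(m+2)+\frac{2\theta}{D}-\frac{2\theta}{\sigma}.
\]
It remains to identify $\ell$. We have
\[
\ell\tau=(1-\theta)(x+2\tau)+2\theta\sigma-2\theta D,\qquad (1-\theta)^2(A-H)=(1-\theta)E-2+4\theta\omega .
\]
Since $E-x-2\tau=2-\sigma x$, the second expression minus the first equals $\theta(2+\sigma)(2+x)-\sigma x=0$. Thus $\ell\bar q^2=\rho^2(A-H)/\tau$. Subtracting the cost derivative $a\,h'Cr$ gives (\ref{gradient}).\qedwhite

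\end{document}
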